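# Tightness thresholds and the sharp planar gap for Hashin–Shtrikman-constrained free material optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $n$ compliances for two well-ordered isotropic phases with positive moduli, in two and three dimensions. Tyburec, Stingl and Ma proved that free material optimization under the single-energy Hashin–Shtrikman bound has the optimal two-phase value for one planar loadcase. We study the model that imposes the optimal bounds on sums of $m$ energies. It always has a minimizer. It is tight for all problems with $n$ loadcases if and only if $m\ge\min\{n,2\}$ in the plane and $m\ge\min\{n,5\}$ in space. Below this threshold, the two-phase optimum exceeds its value by at most the ratio of the threshold to $m$. For the planar single-energy model with $n\ge2$, we determine the worst-case factor over all domains, supports, loads and volume budgets. It is independent of $n$, lies strictly between $1$ and $2$, and has a closed form at high shear contrast. We also show that this planar model loses nothing by a restriction to an explicit three-parameter family of orthotropic tensors.

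## 1. Introduction

Free material optimization (FMO) treats the elasticity tensor field as the unknown. If its admissible set contains every composite of two given phases, its optimal value is a lower bound on the compliance of every two-phase structure. We call the model *tight* if this bound equals the two-phase infimum.

This paper determines how much information about composites a tight model must contain, and how large the error can be when it contains less. Sections 1.1–1.3 discuss earlier work, and Section 1.4 states the results.

### 1.1. Free Material Optimization

Classical multi-load FMO measures material by an invariant of the tensor [8]. Existence theory based on $H$-convergence appears in [12]. Tyburec, Stingl and Ma [17] instead constrain the tensor by energy bounds for prescribed phases. Their main theorem [17, Theorem 3.10] states that the Hashin–Shtrikman model, HS-FMO, is tight for one loadcase in plane stress.

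For several loadcases, they observe that tightness would require bounds on sums of energies, but they do not estimate the gap. In that case they obtain existence only after taking an $H$-closure. They also interpret the orthotropic version, HS-FOMO, as a lower bound for orthotropic composites only.

### 1.2. Energy-Based Bounds

The variational principle of Hashin and Shtrikman [11] and the lamination formula of Francfort and Murat [10] lead to optimal bounds on sums of energies for well-ordered phases. These are due to Avellaneda [6]; see also Milton and Kohn [15] and Allaire and Kohn [3, 4]. Avellaneda and Milton [7] described planar laminates by trigonometric moments. Sums of energies and complementary energies are also used to describe the whole set of composites [14].

The bounds of [6] allow as many strains as the dimension of strain space, which is three in the plane and six in space. We are not aware of an earlier determination of how many are needed.

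### 1.3. Homogenization-Based Optimization

Compliance minimization is relaxed by sequential laminates, for one or several loadcases [1, 2, 5]. See [16] for the planar moment formulation in computations, and [9] for a recent treatment of the vanishing-volume limit. Lipton [13] proved that the optimization over composites can be exchanged with the one over displacements. Accordingly, tightness of a model that bounds at least as many energies as there are loadcases is essentially classical. Our contribution concerns models that bound fewer.

### 1.4. Aims and Contributions

Throughout, the phases are isotropic, positive definite and strictly well ordered, and $d\in\{2,3\}$. Let $c_m$ be the optimal FMO value under the bounds on sums of $m$ energies, and let $c_{\rm hom}$ be the two-phase infimum. Put $n_2=2$ and $n_3=5$. For $n$ loadcases, put $r=\min\{n,n_d\}$.

1. The value $c_m$ is attained without enlarging the admissible set (Proposition 3.3).
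2. The equality $c_m=c_{\rm hom}$ holds for all problems with $n$ loadcases if and only if $m\ge r$. For $m<r$, it can fail for every pair of phases and every volume budget in $(0,1)$, but always $c_{\rm hom}\le (r/m)c_m$ (Theorem 3.8). The value identity of [17] is the case $d=2$, $m=n=1$.
3. For $d=2$, HS-FMO and HS-FOMO have the same value for any number of loadcases, both in the continuum and on a fixed mesh (Proposition 3.9).
4. For $d=2$ and $n\ge2$, we find the best constant $C_*$ in $c_{\rm hom}\le C_*c_1$ for each pair of phases (Theorem 3.11). It satisfies $1<C_*<2$ and tends to $2$ as the weak shear modulus tends to zero.

Section 2 fixes notation and Section 3 proves these results. Section 4 evaluates the planar constant, and Section 5 concludes. Two algebraic lemmas are proved in the appendices.

## 2. Notation

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius product. Thus $n_d=\dim\mathbb S-1$. The identity matrix is $I$, and $a\odot e=(a\otimes e+e\otimes a)/2$.

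A *tensor* is a self-adjoint map on $\mathbb S$. Tensors carry the Loewner order and the product $\langle A,B\rangle=\operatorname{Tr}(AB)$. We write $\mathcal P_m$ for the positive semidefinite tensors of rank at most $m$. These are the sums $P=\sum_{j=1}^m\xi_j\otimes\xi_j$ with $\xi_j\in\mathbb S$, and
$$\langle E,P\rangle=\sum_{j=1}^m\langle E\xi_j,\xi_j\rangle .$$

Let $\Pi$ be the projection onto traceless matrices. The phases are
$$E^\pm=\kappa^\pm I\otimes I+2\mu^\pm\Pi,\qquad 0<\kappa^-<\kappa^+,\quad 0<\mu^-<\mu^+ .$$
We abbreviate
$$D=E^+-E^-,\qquad S^+=(E^+)^{-1},\qquad R=\big((E^-)^{-1}-S^+\big)^{-1},$$
$$\gamma=1-\frac{\mu^+}{\kappa^++2\mu^+(d-1)/d}.$$
Note that $0<\gamma<1$, and that $\gamma>1/4$ if $d=3$.

## 3. Methods

We first formulate the models and prove existence (Sections 3.1–3.2). We then find the length of the hierarchy (Section 3.3), prove the tightness theorem (Section 3.4), and treat the planar single-energy model (Section 3.5).

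### 3.1. Continuum Formulation

A *problem* consists of the following data:

- a bounded Lipschitz domain $\Omega$;
- a clamped part $\Gamma_{\rm D}\subset\partial\Omega$ of positive measure;
- tractions $f_1,\dots,f_n\in L^2(\Gamma_{\rm N};\mathbb R^d)$ on the rest of the boundary;
- a volume budget $\overline V\in[0,1]$.

Let $\mathcal U_0$ be the space of $H^1$ displacements vanishing on $\Gamma_{\rm D}$, and let $\ell_j(u)=\int_{\Gamma_{\rm N}}\langle f_j,u\rangle$. The objective is $J=\sum_jJ_j$, where
$$J_j(E)=\max_{u\in\mathcal U_0}\Big\{2\ell_j(u)-\int_\Omega\langle E\varepsilon(u),\varepsilon(u)\rangle\Big\}=\min_\sigma\int_\Omega\langle E^{-1}\sigma,\sigma\rangle. \tag{3.1}$$
The minimum is over the stress fields in equilibrium with $\ell_j$.

A *design* is a measurable pair $(\rho,E)$ with $0\le\rho\le1$ and $\int_\Omega\rho\le\overline V|\Omega|$. It is *classical* if $\rho=\chi$ is a characteristic function and $E=\chi E^++(1-\chi)E^-$. We denote by $c_{\rm hom}$ the infimum of $J$ over classical designs.

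For a unit vector $e$, define $F(e)$ by
$$\langle F(e)\xi,\xi\rangle=\max_{a\in\mathbb R^d}\big\{2\langle\xi,a\odot e\rangle-\langle E^+(a\odot e),a\odot e\rangle\big\}=\frac{|\xi e|^2-\gamma\langle\xi e,e\rangle^2}{\mu^+}. \tag{3.2}$$
Then $0\preceq F(e)\preceq S^+\prec D^{-1}$. Put $\mathcal N=\operatorname{Conv}\{F(e):|e|=1\}$ and
$$L_\rho(N)=E^+-(1-\rho)(D^{-1}-\rho N)^{-1}. \tag{3.3}$$

Let $G_\rho$ be the set of effective tensors of composites with stiff-phase fraction $\rho$. A *composite design* satisfies $E(x)\in G_{\rho(x)}$ a.e. We use three classical facts.

**(H1)** For $N\in\mathcal N$, the tensor $L_\rho(N)$ belongs to $G_\rho$ and is the effective tensor of a finite-rank sequential laminate. Every $E\in G_\rho$ satisfies $E^-\preceq E\preceq L_\rho(N)$ for some $N\in\mathcal N$. See [6, 10] and [1, Section 2.3].

**(H2)** Composite designs are sequentially compact under weak-$\star$ convergence of $\rho$ and $H$-convergence of $E$. The minimum of $J$ over them equals $c_{\rm hom}$. See [1, Theorem 2.1.2 and Section 4.1].

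**(H3)** The fields satisfying $E^-\preceq E\preceq E^+$ form a sequentially $H$-compact set on which $J$ is continuous. If $E_k\to_HE$ and $\eta\in\mathbb S$, there are *correctors* $u_k\rightharpoonup\eta x$ in $H^1$ such that $E_k\varepsilon(u_k)\rightharpoonup E\eta$ in $L^2$ and $\operatorname{div}E_k\varepsilon(u_k)=\operatorname{div}E\eta$. See [1, Chapter 1].

By (H1), the optimal bounds on sums of energies and of complementary energies are
$$f(P;\rho)=\max_{N\in\mathcal N}\langle L_\rho(N),P\rangle,\qquad f^{\rm c}(P;\rho)=\min_{N\in\mathcal N}\langle L_\rho(N)^{-1},P\rangle .$$
We say that $E\succ0$ *satisfies level $m$* at $\rho$ if $\langle E,P\rangle\le f(P;\rho)$ for all $P\in\mathcal P_m$. Define
$$\mathcal A_m(\rho)=\{E\succeq E^-:\ E\text{ satisfies level }m\text{ at }\rho\}.$$
Let $c_m$ be the infimum of $J$ over designs with $E(x)\in\mathcal A_m(\rho(x))$ a.e. Since $G_\rho\subseteq\mathcal A_m(\rho)$,
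$$c_1\le c_2\le\dots\le c_{\rm hom}.$$
For $d=2$, the set $\mathcal A_1(\rho)$ is the set $\mathcal A^{(2)}(\rho)$ of [17]. Hence $c_1$ is the HS-FMO value.

All pointwise choices below optimize a Carathéodory function over a compact set, so they can be made measurably.

### 3.2. Equivalent Forms of the Bounds and Solution Existence

Fix $0<\rho<1$. Every $E$ with $0\prec E\prec E^+$ equals $L_\rho(N_E)$ for a unique tensor $N_E$ with $D^{-1}-\rho N_E\succ0$. Put
$$M(N)=E^+-E^+NE^+,\qquad M_E=M(N_E).$$
Applying the identity $(E^{-1}-S^+)^{-1}=E^+(E^+-E)^{-1}E^+-E^+$ to $E$ and to $E^-$ gives
$$E^{-1}=S^++(1-\rho)(R+\rho M_E)^{-1},\qquad R+\rho M_E\succ0. \tag{3.4}$$
We also set
$$h(P)=\min_{|e|=1}\langle F(e),P\rangle,\qquad h^{\rm c}(P)=\max_{|e|=1}\langle M(F(e)),P\rangle .$$

The next two lemmas express the familiar duality between energy and complementary-energy bounds [3, 13], while keeping track of the rank.

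**Lemma 3.1 (Inversion at fixed rank).** *Let $\mathcal K$ be a compact convex set of positive definite tensors, and let $X\succ0$. The following are equivalent:*

1. *$\langle X,Q\rangle\le\max_{K\in\mathcal K}\langle K,Q\rangle$ for all $Q\in\mathcal P_m$;*
2. *$\langle X^{-1},P\rangle\ge\min_{K\in\mathcal K}\langle K^{-1},P\rangle$ for all $P\in\mathcal P_m$.*

*Proof.* We use the inequality $A^{-1}\succeq2B-BAB$, valid for $A\succ0$ and self-adjoint $B$.

Assume 1. Given $P$, let $K$ minimize $\langle K^{-1},P\rangle$, and put $Q=K^{-1}PK^{-1}\in\mathcal P_m$. First-order optimality shows that $K$ maximizes $\langle\cdot,Q\rangle$ over $\mathcal K$. Hence $\langle X,Q\rangle\le\langle K,Q\rangle=\langle K^{-1},P\rangle$, and
$$\langle X^{-1},P\rangle\ge2\langle K^{-1},P\rangle-\langle X,Q\rangle\ge\langle K^{-1},P\rangle .$$

Assume 2. Given $Q$, put $P=XQX$ and choose $K$ with $\langle K^{-1},P\rangle\le\langle X^{-1},P\rangle=\langle X,Q\rangle$. Then $\langle K,Q\rangle\ge2\langle X,Q\rangle-\langle K^{-1},P\rangle\ge\langle X,Q\rangle$. ∎

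**Lemma 3.2 (Four forms of level $m$).** *For $0<\rho<1$ and $E\succ0$, the following are equivalent:*

- (a) *$E$ satisfies level $m$ at $\rho$;*
- (b) *$\langle E^{-1},P\rangle\ge f^{\rm c}(P;\rho)$ for all $P\in\mathcal P_m$;*
- (c) *$E\prec E^+$ and $\langle N_E,P\rangle\ge h(P)$ for all $P\in\mathcal P_m$;*
- (d) *$E\prec E^+$ and $\langle M_E,P\rangle\le h^{\rm c}(P)$ for all $P\in\mathcal P_m$.*

*Conditions (a) and (b) are also equivalent for $\rho\in\{0,1\}$.*

*Proof.* Every laminate satisfies $L_\rho(N)\prec E^+$. Testing with rank-one $P$ therefore shows that each of (a) and (b) implies $E\prec E^+$.

By (3.3), Lemma 3.1 with $X=D^{-1}-\rho N_E$ and $\mathcal K=D^{-1}-\rho\mathcal N$ gives (a)⇔(c). By (3.4), the same lemma with $X=R+\rho M_E$ and $\mathcal K=R+\rho M(\mathcal N)$ gives (b)⇔(d). The substitution $P\mapsto E^+PE^+$ gives (c)⇔(d).

At $\rho=0$, both (a) and (b) mean $E\preceq E^-$. At $\rho=1$, both mean $E\preceq E^+$. ∎

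**Proposition 3.3 (Existence of minimizers).** *For all $m$ and $n$, the designs admissible for $c_m$ are sequentially compact under weak-$\star$ convergence of $\rho$ and $H$-convergence of $E$. In particular, $c_m$ is attained.*

*Proof.* Let $(\rho_k,E_k)$ be admissible. After extracting a subsequence, $\rho_k\rightharpoonup^\star\rho$ and $E_k\to_HE\succeq E^-$, and $\rho$ meets the budget.

Fix $\eta_1,\dots,\eta_m\in\mathbb S$. Let $u_j^k$ be the corresponding correctors of $E_k$, and put $\sigma_j^k=E_k\varepsilon(u_j^k)$. By Lemma 3.2(b), there are laminate fields $L^k$ of density $\rho_k$ such that
$$\sum_j\langle(L^k)^{-1}\sigma_j^k,\sigma_j^k\rangle\le\sum_j\langle\sigma_j^k,\varepsilon(u_j^k)\rangle\quad\text{a.e.}$$
By (H2), a subsequence of $L^k$ $H$-converges to a field $L$ with $L(x)\in G_{\rho(x)}$ a.e. Let $w_j^k$ be the correctors of $L^k$ for $\eta_j$. Young's inequality gives
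$$\sum_j\Big(2\langle\sigma_j^k,\varepsilon(w_j^k)\rangle-\langle L^k\varepsilon(w_j^k),\varepsilon(w_j^k)\rangle\Big)\le\sum_j\langle\sigma_j^k,\varepsilon(u_j^k)\rangle .$$
The div–curl lemma applies to every product. With $P=\sum_j\eta_j\otimes\eta_j$, the limit in distributions is $2\langle E,P\rangle-\langle L,P\rangle\le\langle E,P\rangle$. Thus
$$\langle E,P\rangle\le\langle L,P\rangle\le f(P;\rho)\quad\text{a.e.}$$
Using a countable dense set of tuples $(\eta_j)$ shows that $E(x)\in\mathcal A_m(\rho(x))$ a.e. Attainment follows from (H3). ∎

### 3.3. Length of the Hierarchy

The function $h$ is superadditive. Level $k-1$ can imply a bound for a tensor of rank $k$ only if that tensor splits into pieces of smaller rank on which $h$ is additive. The following lemma provides tensors that do not split.

**Lemma 3.4 (Indecomposable sums of energies).** *For $2\le k\le n_d$, there is $P\in\mathcal P_k$ such that*
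$$\sum_ih(Q_i)<h(P)$$
*for every finite decomposition $P=\sum_iQ_i$ with $Q_i\in\mathcal P_{k-1}$.*

*Proof.* See Appendix A. ∎

**Proposition 3.5 (The hierarchy has exactly $n_d$ levels).** *Let $\rho\in[0,1]$. A tensor $E\succ0$ satisfies level $n_d$ at $\rho$ if and only if $E\preceq L_\rho(N)$ for some $N\in\mathcal N$. In that case it satisfies every level. For $0<\rho<1$,*
$$\mathcal A_1(\rho)\supsetneq\dots\supsetneq\mathcal A_{n_d}(\rho)=\mathcal A_{n_d+1}(\rho)=\cdots .$$

*Proof.* A tensor below a laminate satisfies every level, and the endpoints $\rho=0,1$ are immediate. Let $0<\rho<1$, and suppose that $E$ satisfies level $n_d$.

Every $P\succeq0$ can be written as $P=P'+t\,I\otimes I$ with $t\ge0$ and $P'\in\mathcal P_{n_d}$. Indeed, take the largest $t$ for which $P'\succeq0$. By (3.2), $\langle F(e)I,I\rangle$ does not depend on $e$. Hence
$$h(P)=h(P')+t\,h(I\otimes I)\le\langle N_E,P\rangle .$$
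The set $\mathcal N+\{A:A\succeq0\}$ is closed and convex, so the separation theorem gives $N_E\succeq N$ for some $N\in\mathcal N$. By (3.3), $E\preceq L_\rho(N)$.

For strictness, take $P$ from Lemma 3.4, normalized by $\operatorname{Tr}P=1$. Consider the compact convex set
$$\mathcal H=\operatorname{Conv}\{(Q,h(Q)):Q\in\mathcal P_{k-1},\ \operatorname{Tr}Q=1\}.$$
It misses the ray $\{P\}\times[h(P),\infty)$. By the spectral decomposition of $P$, it contains a point with first coordinate $P$. A strictly separating hyperplane is therefore the graph of an affine function. On tensors of trace one, this function has the form $\langle N,\cdot\rangle$. By homogeneity,
$$\langle N,Q\rangle\ge h(Q)\quad(Q\in\mathcal P_{k-1}),\qquad\langle N,P\rangle<h(P). \tag{3.5}$$

Choose $e_0$ with $\langle F(e_0),P\rangle=h(P)$. For $0<t\le1$, the tensor $N_t=(1-t)F(e_0)+tN$ also satisfies (3.5). For small $t$ we have $N_t\prec D^{-1}$, so $D^{-1}-\rho N_t\succ(1-\rho)D^{-1}$. Consequently $E^-\prec L_\rho(N_t)\prec E^+$. Lemma 3.2(c) shows that $L_\rho(N_t)\in\mathcal A_{k-1}(\rho)\setminus\mathcal A_k(\rho)$. ∎

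### 3.4. Multi-Loadcase Tightness in the Continuum Setting

To turn a pointwise gap into a gap between optimal values, we use uniform loads and a small support. The energy estimate in the next proof is the classical Hashin–Shtrikman argument [6, 11].

**Lemma 3.6 (Uniform loads).** *Let $\Omega=(0,1)^d$, $\Gamma_{\rm D}=\partial\Omega\cap B_\delta(0)$ and $\overline V=\rho\in(0,1)$. Let $f_j=\sigma_j\mathsf n$, where $\sigma_j\in\mathbb S$ is constant and $\mathsf n$ is the outer normal. Put $P=\sum_j\sigma_j\otimes\sigma_j$. Then*
$$c_m\le\langle E^{-1},P\rangle\quad\text{for every }E\in\mathcal A_m(\rho),\qquad\liminf_{\delta\to0}c_{\rm hom}\ge f^{\rm c}(P;\rho).$$

*Proof.* On $\mathcal U_0$ we have $\ell_j(u)=\int_\Omega\langle\sigma_j,\varepsilon(u)\rangle$. The constant stresses $\sigma_j$ are thus in equilibrium, and (3.1) gives the first claim.

Let $(\chi,E_\chi)$ be a classical design. Adding stiff material does not increase $J$, so we may assume $\int_\Omega\chi=\rho$. By Parseval's identity,
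$$N=\frac1{\rho(1-\rho)}\sum_{k\in\mathbb Z^d\setminus\{0\}}|\widehat\chi(k)|^2F(k/|k|)\in\mathcal N .$$
Put $L=L_\rho(N)$. For a fixed $j$, set $\bar\varepsilon=L^{-1}\sigma_j$ and $\xi=(D^{-1}-\rho N)^{-1}\bar\varepsilon$. Let $w$ be the periodic mean-zero minimizer of
$$\int_\Omega\Big(\langle E^+\varepsilon(w),\varepsilon(w)\rangle-2(1-\chi)\langle\xi,\varepsilon(w)\rangle\Big).$$
Minimizing each Fourier mode by (3.2), we find the minimum value $-\rho(1-\rho)\langle N\xi,\xi\rangle$.

Let $u=\bar\varepsilon x+w$. In the weak phase, use $\langle D\varepsilon,\varepsilon\rangle\ge2\langle\xi,\varepsilon\rangle-\langle D^{-1}\xi,\xi\rangle$. This gives
$$\int_\Omega\langle E_\chi\varepsilon(u),\varepsilon(u)\rangle\le\langle E^+\bar\varepsilon,\bar\varepsilon\rangle-(1-\rho)\Big(2\langle\xi,\bar\varepsilon\rangle-\langle(D^{-1}-\rho N)\xi,\xi\rangle\Big)=\langle L\bar\varepsilon,\bar\varepsilon\rangle .$$
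Therefore
$$2\int_\Omega\langle\sigma_j,\varepsilon(u)\rangle-\int_\Omega\langle E_\chi\varepsilon(u),\varepsilon(u)\rangle\ge\langle L^{-1}\sigma_j,\sigma_j\rangle. \tag{3.6}$$

It remains to enforce the support condition. The gradient of $w$ is obtained from $(1-\chi)\xi$ by a smooth Fourier multiplier that is homogeneous of degree zero. The periodic Mikhlin theorem bounds $\|\nabla u\|_{L^4}$ independently of $\chi$. Since $4>d$, Morrey's inequality gives $|u(x)-u(0)|\le C|x|^{1-d/4}$.

Take a cutoff $\phi_\delta$ equal to one on $B_\delta(0)$, supported in $B_{2\delta}(0)$, and with $|\nabla\phi_\delta|\le C/\delta$. Then
$$\|\nabla(\phi_\delta(u-u(0)))\|_{L^2}\le C\delta^{d/4}.$$
Test (3.1) with $(1-\phi_\delta)(u-u(0))\in\mathcal U_0$, use (3.6), and sum over $j$. We obtain
$$J(E_\chi)\ge\langle L^{-1},P\rangle-C\delta^{d/4}\ge f^{\rm c}(P;\rho)-C\delta^{d/4},$$
where $C$ is independent of $\chi$ and $\delta$. ∎

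Define
$$C_{m,n}=\sup\Big\{\frac{f^{\rm c}(P;\rho)}{\langle E^{-1},P\rangle}:\ 0<\rho<1,\ E\in\mathcal A_m(\rho),\ P\in\mathcal P_n\setminus\{0\}\Big\}.$$
Choosing for $E$ a laminate that attains $f^{\rm c}(P;\rho)$ shows that $C_{m,n}\ge1$.

**Proposition 3.7 (The best constant is local).** *For every design $(\rho,E)$ admissible for $c_m$, there is a laminate design $(\rho,L)$ with $J(L)\le C_{m,n}J(E)$. Moreover, $C_{m,n}$ is the least constant $C$ such that $c_{\rm hom}\le Cc_m$ for all problems with $n$ loadcases.*

*Proof.* Let $\sigma_j$ be the equilibrium stresses of $E$, and put $P(x)=\sum_j\sigma_j(x)\otimes\sigma_j(x)\in\mathcal P_n$. Choose a laminate $L(x)$ attaining $f^{\rm c}(P(x);\rho(x))$. By (3.1),
$$J(L)\le\int_\Omega f^{\rm c}(P;\rho)\le C_{m,n}\int_\Omega\langle E^{-1},P\rangle=C_{m,n}J(E).$$
At points where $\rho\in\{0,1\}$, the middle inequality holds even with constant one. Now (H2) gives $c_{\rm hom}\le C_{m,n}c_m$. Lemma 3.6 shows that no smaller constant works. ∎

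**Theorem 3.8 (Exact threshold for tightness).** *Let $d\in\{2,3\}$, and let $0\prec E^-\prec E^+$ be isotropic. For $m,n\ge1$, put $r=\min\{n,n_d\}$, where $n_2=2$ and $n_3=5$.*

1. *If $m\ge r$, then $c_m=c_{\rm hom}$ for every problem with $n$ loadcases. The common value is attained by a field of finite-rank sequential laminates.*
2. *If $m<r$, then for every $\overline V\in(0,1)$ there is a problem on $(0,1)^d$ with $n$ loadcases for which $c_m<c_{\rm hom}$.*
3. *If $m<r$, every problem with $n$ loadcases satisfies $c_m\le c_{\rm hom}\le(r/m)\,c_m$.*

*Proof.* By Proposition 3.5, level $r$ implies level $n$. If $m\ge r$, Lemma 3.2(b) therefore gives $C_{m,n}=1$. Applying Proposition 3.7 to the minimizer of Proposition 3.3 proves part 1.

Let $m<r$ and $\rho=\overline V$. Proposition 3.5 provides $E\in\mathcal A_m(\rho)\setminus\mathcal A_r(\rho)$. By Lemma 3.2(b), there is $P\in\mathcal P_r\subseteq\mathcal P_n$ with $\langle E^{-1},P\rangle<f^{\rm c}(P;\rho)$. Lemma 3.6 with small $\delta$ proves part 2.

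For part 3, let $0<\rho<1$, $E\in\mathcal A_m(\rho)$ and $\theta=m/r$. Since $M(F(e))\succeq0$, the function $h^{\rm c}$ is nondecreasing in the Loewner order. Write $P\in\mathcal P_r$ as a sum of $r$ elements of $\mathcal P_1$. Every partial sum $Q$ of $m$ terms satisfies
$$\langle M_E,Q\rangle\le h^{\rm c}(Q)\le h^{\rm c}(P).$$
Averaging over these partial sums gives $\langle\theta M_E,P\rangle\le h^{\rm c}(P)$.

Because $R+\rho\theta M_E\succeq\theta(R+\rho M_E)\succ0$, we can define $E'$ by
$$(E')^{-1}=S^++(1-\rho)(R+\rho\theta M_E)^{-1}\preceq\theta^{-1}E^{-1}.$$
By Lemma 3.2(d), $E'$ satisfies level $r$, and hence level $n$. Thus, for all $P\in\mathcal P_n$,
$$f^{\rm c}(P;\rho)\le\langle(E')^{-1},P\rangle\le\theta^{-1}\langle E^{-1},P\rangle .$$
So $C_{m,n}\le r/m$, and Proposition 3.7 completes the proof. ∎

For $m\ge n_d$, Proposition 3.5 dominates each admissible tensor by a single laminate, independently of the strain. On any fixed conforming mesh with elementwise constant designs, the level-$m$ optimum therefore equals the optimum over elementwise constant laminates.

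### 3.5. Orthotropy and the Sharp Gap in the Plane

Let $d=2$. We use coordinates $\eta=(\eta_0,\eta')\in\mathbb R\times\mathbb R^2$ in the orthonormal basis
$$\frac1{\sqrt2}\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Rotations of the plane fix $\eta_0$ and rotate $\eta'$. Put $\omega=\kappa^+\mu^+/(\kappa^++\mu^+)$. By (3.2),
$$\langle M(F(e))\eta,\eta\rangle=\min_a\langle E^+(\eta-a\odot e),\eta-a\odot e\rangle=4\omega\langle\eta e^\perp,e^\perp\rangle^2=2\omega(\eta_0+\nu\cdot\eta')^2,$$
where $\nu$ runs over the unit circle as $e$ does. This is the moment representation of [7]:
$$M(\mathcal N)=2\omega\mathcal Z,\qquad\mathcal Z=\operatorname{Conv}\{(1,\nu)\otimes(1,\nu):|\nu|=1\}.$$
For $|v|\le1$, define
$$S_\rho(Z)=S^++(1-\rho)(R+2\rho\omega Z)^{-1},\qquad H_v=\begin{pmatrix}1&v^{\mathsf T}\\v&I\end{pmatrix},\qquad E_{\rho,v}=S_\rho(H_v)^{-1}.$$
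By (3.4), the laminate compliance tensors are the $S_\rho(Z)$ with $Z\in\mathcal Z$.

**Proposition 3.9 (Explicit form of the planar HS set).** *For $d=2$ and $\rho\in[0,1]$,*
$$\mathcal A_1(\rho)=\{E:\ E^-\preceq E\preceq E_{\rho,v}\ \text{for some }|v|\le1\}.$$
*Each $E_{\rho,v}$ is orthotropic and belongs to $\mathcal A_1(\rho)$. Hence, for any number of loadcases, HS-FMO has an orthotropic minimizer of the form $E_{\rho(x),v(x)}$. The same holds on every fixed conforming mesh with elementwise constant designs.*

*Proof.* The endpoints are immediate, so let $0<\rho<1$. With $Z=M_E/(2\omega)$, condition (d) of Lemma 3.2 at level one reads
$$\langle Z\eta,\eta\rangle\le(|\eta_0|+|\eta'|)^2\quad\text{for all }\eta. \tag{3.7}$$
Each $H_v$ satisfies (3.7). Since $H_v\succeq0$, we also have $E_{\rho,v}\succeq E^-$.

Conversely, assume (3.7). Let $P\succeq0$ have off-diagonal block $p\in\mathbb R^2$. One step of the Cholesky factorization gives
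$$P=\eta\otimes\eta+\operatorname{diag}(0,P'),\qquad P'\succeq0,\quad\eta_0\eta'=p .$$
Applying (3.7) to $\eta$ and to the eigenvectors of $\operatorname{diag}(0,P')$, we obtain
$$\langle Z,P\rangle\le\operatorname{Tr}P+2|p|=\max_{|v|\le1}\langle H_v,P\rangle .$$
Separation from the closed convex set $\{H_v-A:|v|\le1,\ A\succeq0\}$ yields $Z\preceq H_v$ for some $v$. By (3.4), $E\preceq E_{\rho,v}$.

After a rotation, $v=(|v|,0)$. The third basis element is then an eigenvector of $E_{\rho,v}$, which is orthotropy. Finally, increasing $E$ does not increase $J$. We apply this to the minimizer of Proposition 3.3, or to a discrete minimizer, which exists by finite-dimensional compactness. ∎

In particular, the HS-FOMO value is a lower bound for all composites, whatever their symmetry.

We now compute the gap. For $0<\rho<1$, put
$$a_0=\frac{\rho\omega}{(1-\rho)\kappa^+},\qquad a_1=\frac{\rho\omega}{(1-\rho)\mu^+},$$
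$$q_0=1+\frac{\kappa^+\kappa^-}{\rho\omega(\kappa^+-\kappa^-)},\qquad q_1=1+\frac{\mu^+\mu^-}{\rho\omega(\mu^+-\mu^-)}.$$
For $C\ge1$ and $i=0,1$, put
$$\delta_i=(C-1)a_i,\qquad\alpha_i=C+q_i\delta_i,\qquad g_i=q_i(1-1/\alpha_i),$$
$$\Theta=\alpha_0\alpha_1-\delta_0\delta_1,\qquad\bar y=\min\{1,g_1\}.$$
Consider the two scalar conditions
$$g_1\ge\frac12,\qquad\frac C\Theta\le\sqrt{\bar y}+\sqrt{\Big(g_0+\frac{C\delta_1}{\alpha_0\Theta}\Big)\Big(g_1+\bar y-1+\frac{C\delta_0}{\alpha_1\Theta}\Big)}. \tag{3.8}$$

**Lemma 3.10 (Scalar test for domination by laminates).** *Conditions (3.8) hold if and only if, for every $|v|\le1$, there is $Z\in\mathcal Z$ with $S_\rho(Z)\preceq C\,S_\rho(H_v)$. If $C\ge\sqrt2$, the first condition in (3.8) implies the second.*

*Proof.* See Appendix B. ∎

The values of $C$ satisfying (3.8) therefore form a closed half-line. We denote its left endpoint by $C(\rho)$.

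**Theorem 3.11 (Sharp gap of planar HS-FMO).** *Let $d=2$ and $n\ge2$, and let $0\prec E^-\prec E^+$ be isotropic. The least constant such that*
$$c_1\le c_{\rm hom}\le C_*\,c_1$$
*for all problems with $n$ loadcases is $C_*=\sup_{0<\rho<1}C(\rho)$. Define*
$$s=\frac{\mu^-}{\mu^+},\qquad\tau=\frac{\kappa^++\mu^-}{\kappa^++\mu^+},\qquad\lambda=\sqrt{\frac{2\tau}{\tau+s}},\qquad C_0=\Big(\frac{\lambda+\sqrt s}{1+\lambda\sqrt s}\Big)^2 .$$
*Then*
$$1<C_0\le C_*\le\max\{C_0,\sqrt2\}<2 .$$
*In particular, $C_*=C_0$ whenever $C_0\ge\sqrt2$, and $C_*\to2$ as $\mu^-\to0$ with $E^+$ fixed. The same statements hold for the HS-FOMO value in place of $c_1$.*

*Proof.* Fix $\rho\in(0,1)$ and $C\ge1$. By Proposition 3.9, the inequality $f^{\rm c}(P;\rho)\le C\langle E^{-1},P\rangle$ holds for all $E\in\mathcal A_1(\rho)$ and $P\in\mathcal P_n$ exactly when it holds for all $E=E_{\rho,v}$. By Lemma 3.2, this says that every $E_{\rho,v}/C$ satisfies level $n$.

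Since $n\ge n_2$, Proposition 3.5 makes this equivalent to domination of each $E_{\rho,v}/C$ by a laminate. By Lemma 3.10, it is equivalent to $C\ge C(\rho)$. Proposition 3.7 now gives $C_*=C_{1,n}=\sup_\rho C(\rho)$.

The condition $g_1\ge1/2$ is equivalent to
$$C\ge C_0(\rho):=\frac{a_1+(q_1-\frac12)^{-1}}{a_1+q_1^{-1}}.$$
Lemma 3.10 therefore yields
$$C_0(\rho)\le C(\rho)\le\max\{C_0(\rho),\sqrt2\}.$$

To maximize $C_0(\rho)$, put $z=\rho/(1-\rho)$ and $\tau_t=s+t\gamma(1-s)$. Here $\gamma=\omega/\mu^+$, so $\tau_1=\tau$ and $\tau_{1/2}=(\tau+s)/2$. Direct substitution gives
$$a_1+\frac1{q_1-1+t}=z\gamma\,\frac{1+z\tau_t}{s+z\tau_t}.$$
Hence
$$C_0(\rho)=\frac{b(z)+\tau_1+s\tau_{1/2}}{b(z)+\tau_{1/2}+s\tau_1},\qquad b(z)=\frac sz+z\tau_1\tau_{1/2}. \tag{3.9}$$
The numerator exceeds the denominator by the positive constant $(1-s)(\tau_1-\tau_{1/2})$. The maximum thus occurs at the minimum of $b$, which is $2\sqrt{s\tau_1\tau_{1/2}}$. Its value is
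$$\Big(\frac{\sqrt{\tau_1}+\sqrt{s\tau_{1/2}}}{\sqrt{\tau_{1/2}}+\sqrt{s\tau_1}}\Big)^2=C_0 .$$
Since $0<s<\tau<1$, we have $1<C_0<\lambda^2<2$. Also $C_0\to2$ as $\mu^-\to0$. The assertion about HS-FOMO follows from Proposition 3.9. ∎

## 4. Results

The ratio $C_0(\rho)$ arises from a simple loading. Take the two pure shears of our basis as loads in Lemma 3.6, so that $P=\Pi$. HS-FMO admits the isotropic tensor $E_{\rho,0}$, which reaches the single-energy bound for both shears at once.

For laminates, $Z\mapsto\langle S_\rho(Z),\Pi\rangle$ is convex and rotation invariant. It is therefore minimized over $\mathcal Z$ at $\operatorname{diag}(1,\frac12,\frac12)$. The ratio of the two complementary energies is $C_0(\rho)$, so
$$\liminf_{\delta\to0}\frac{c_{\rm hom}}{c_1}\ge C_0(\overline V).$$

The computations in [17] use Poisson's ratio $0.3$, phases $E^-=sE^+$, and $\overline V=0.2$. For these phases $\gamma=0.65$. Theorem 3.11 and (3.9) give the following rounded values.

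| Contrast $s$ | Sharp factor $C_*=C_0$ | Two-shear factor $C_0(0.2)$ |
|---|---|---|
| $10^{-2}$ | 1.738 | 1.737 |
| $10^{-3}$ | 1.913 | 1.846 |
| $10^{-6}$ | 1.997 | 1.860 |

Thus a model that is exact for one loadcase can miss the two-phase optimum by a factor close to two for two loadcases. These figures concern unfavourable loads; the gap in a particular benchmark may be much smaller.

## 5. Conclusions

For two well-ordered isotropic phases with positive moduli, bounds on sums of two energies in the plane, or five in space, make FMO tight for any number of loadcases. For $n$ loadcases, no level below $\min\{n,n_d\}$ is tight for all problems. Every level has a minimizer and approximates the two-phase optimum within a factor independent of the phases. In the plane, the single-energy model reduces to the three variables $(\rho,v)$, and its worst-case factor is given by Theorem 3.11.

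These results concern optimal compliance. They do not assert that every admissible tensor is itself a composite. We do not claim that the factor $r/m$ is sharp in three dimensions, and phases that are not well ordered are not treated.

## Appendix A. Indecomposable Sums of Energies

We prove Lemma 3.4. Associate with a tensor $Q=\sum_j\pm\,\xi_j\otimes\xi_j$ the quartic form
$$p_Q(x)=\sum_j\pm\big(|x|^2|\xi_jx|^2-\gamma\langle\xi_jx,x\rangle^2\big).$$
It depends linearly on $Q$, and $p_Q(e)=\mu^+\langle F(e),Q\rangle$ for $|e|=1$.

Suppose that $P=\sum_iQ_i$ with $Q_i\succeq0$ and $\sum_ih(Q_i)\ge h(P)$. Evaluating at a minimizer of $p_P$ shows that each $Q=Q_i$ satisfies
$$\ker P\subseteq\ker Q,\quad\text{and every minimizer of }p_P\text{ on the unit sphere minimizes }p_Q. \tag{A.1}$$
It suffices to find $P$ of rank $k$ such that every nonzero $Q\succeq0$ satisfying (A.1) has rank $k$.

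**The plane.** Take $P=\Pi$. Then $p_P$ is constant on the circle, so $p_Q$ must be constant too. If $Q$ has rank one, then $Q=\xi\otimes\xi$ with $\xi\ne0$ traceless. For such $\xi$, the quantity $|\xi e|$ is constant, whereas $\langle\xi e,e\rangle^2$ is not. Since $\gamma>0$, this is a contradiction.

**Space, step 1: $Q\mapsto p_Q$ is injective on tensors with $QI=0$.** For such $Q$, the $\xi_j$ can be chosen traceless. Write $p_Q=|x|^2a-\gamma q$, where
$$a(x)=\sum_j\pm|\xi_jx|^2,\qquad q(x)=\langle Q(x\otimes x),x\otimes x\rangle .$$
Tracelessness gives $\Delta q=8a$. Therefore
$$\Delta p_Q=(14-8\gamma)a+|x|^2\Delta a,\qquad\Delta^2p_Q=(20-8\gamma)\Delta a .$$
If $p_Q=0$, we obtain successively $\Delta a=0$, $a=0$ and $q=0$.

The map $Q\mapsto q$ sends the 21-dimensional space of all tensors onto the 15-dimensional space of quartic forms. Its kernel has dimension six. It therefore consists of the tensors with
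$$\langle Q\xi,\xi\rangle=\langle B,\operatorname{cof}\xi\rangle,\qquad B\in\mathbb S,$$
since these six independent forms vanish on rank-one matrices. Differentiating at $\xi=I$ and using $QI=0$ gives $(\operatorname{Tr}B)I-B=0$. Hence $B=0$ and $Q=0$.

**Step 2: $k=5$.** Take $P=\Pi$. By rotation invariance and step 1, $p_\Pi$ is a nonzero multiple of $|x|^4$. Under (A.1), $p_Q$ is also a multiple of $|x|^4$. By step 1, $Q$ is a multiple of $\Pi$.

**Step 3: $k=2,3,4$.** Decompose $\Pi=\Pi_0+\Pi_1+\Pi_2$ into the orthogonal projections onto the following spaces:

- for $\Pi_0$, the span of $\operatorname{diag}(-1,-1,2)$;
- for $\Pi_1$, the span of $\mathsf e_1\odot\mathsf e_3$ and $\mathsf e_2\odot\mathsf e_3$, where $\mathsf e_i$ are the coordinate vectors;
- for $\Pi_2$, the traceless matrices that annihilate $\mathsf e_3$.

Their ranks are $1$, $2$ and $2$. On the unit sphere, with $z=x_3^2$,
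$$p_{\Pi_0}=\frac{1+3z-\gamma(3z-1)^2}{6},\qquad p_{\Pi_1}=\frac{1+z}2-2\gamma z(1-z),\qquad p_{\Pi_2}=1-z-\frac\gamma2(1-z)^2 .$$
The polynomial $p_{\Pi_1}$ is strictly convex in $z$. Its vertex is $\frac12-\frac1{8\gamma}$, which lies in $(0,1)$ because $\gamma>1/4$.

For $k=2,3,4$, take respectively
$$P=\Pi_1,\qquad P=\Pi_1+t\Pi_0,\qquad P=\Pi_1+t\Pi_2,$$
with $t>0$ small. In each case, $p_P$ is a strictly convex quadratic in $z$ with vertex $z_*\in(0,1)$. Thus
$$p_P=\beta|x|^4+\beta'\zeta^2,\qquad\beta'>0,\quad\zeta(x)=x_3^2-z_*|x|^2 .$$

Let $Q$ satisfy (A.1), and let $\beta_Q$ be the minimum of $p_Q$ on the sphere. The quartic $p_Q-\beta_Q|x|^4$ is nonnegative and vanishes on the cone $\{\zeta=0\}$.

Any polynomial vanishing on this cone is divisible by $\zeta$. Indeed, the remainder on division in $x_3$ is affine in $x_3$, and it has two distinct roots whenever $(x_1,x_2)\ne0$. So our quartic equals $\zeta\zeta_1$ for a quadratic form $\zeta_1$. Since $\zeta$ changes sign across the cone and the product is nonnegative, $\zeta_1$ also vanishes on the cone. It is therefore a multiple of $\zeta$.

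Consequently
$$p_Q\in\operatorname{span}\{|x|^4,\zeta^2\}=\operatorname{span}\{p_\Pi,p_P\}.$$
By step 1, $Q$ is a linear combination of $\Pi$ and $P$. Since $k<5$, the kernel of $P$ contains a nonzero traceless matrix. Applying $Q$ to it shows that the coefficient of $\Pi$ vanishes. Hence $Q$ is a multiple of $P$. ∎

## Appendix B. The Scalar Test in the Plane

We prove Lemma 3.10. Put $\Lambda=\operatorname{diag}(a_0,a_1,a_1)$ and $K=\operatorname{diag}(q_0-1,q_1-1,q_1-1)$. Then
$$S_\rho(Z)=\frac{1-\rho}{2\rho\omega}\big[\Lambda+(K+Z)^{-1}\big].$$
Thus $S_\rho(Z)\preceq C\,S_\rho(H_v)$ is equivalent to
$$K+Z\succeq B_v:=\big[(C-1)\Lambda+C(K+H_v)^{-1}\big]^{-1}. \tag{B.1}$$

By rotation, we may take the vector $v$ to be $(v,0)$ with a scalar $v\in[0,1]$. Condition (B.1) is convex in $Z$ and invariant under reflection of the last coordinate. We may therefore take $Z$ invariant under this reflection. The invariant elements of $\mathcal Z$ are exactly
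$$Z=\begin{pmatrix}1&w&0\\w&y&0\\0&0&1-y\end{pmatrix},\qquad w^2\le y\le1 .$$
The inequalities are necessary because $Z\succeq0$. They are sufficient because one can mix the four directions $\nu=(\pm\sqrt y,\pm\sqrt{1-y})$.

Put $\Theta_v=\alpha_0\alpha_1-v^2\delta_0\delta_1>0$. Inverting the $2\times2$ block in (B.1) gives
$$K+Z-B_v=\begin{pmatrix}g_0+\dfrac{C\delta_1v^2}{\alpha_0\Theta_v}&w-\dfrac{Cv}{\Theta_v}&0\\[2mm]w-\dfrac{Cv}{\Theta_v}&g_1+y-1+\dfrac{C\delta_0v^2}{\alpha_1\Theta_v}&0\\[2mm]0&0&g_1-y\end{pmatrix}.$$
At $v=0$, positive semidefiniteness requires $1-g_1\le y\le g_1$. Hence $g_1\ge1/2$ is necessary, and we assume it from now on. It implies $C>1$, $\delta_i>0$ and $\bar y\ge1/2$.

Increasing $y$ enlarges both the upper block and the permitted range of $w$. The best choice is therefore $y=\bar y$. A suitable $w\in[-\sqrt{\bar y},\sqrt{\bar y}]$ exists exactly when $\varphi(v)\le\sqrt{\bar y}$, where
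$$\varphi(v)=\frac{Cv}{\Theta_v}-\sqrt{\Big(g_0+\frac{C\delta_1v^2}{\alpha_0\Theta_v}\Big)\Big(g_1+\bar y-1+\frac{C\delta_0v^2}{\alpha_1\Theta_v}\Big)}.$$

We show that only $v=1$ needs checking. The variable $u=v^2\delta_0\delta_1/\Theta_v$ increases with $v$, and $u+1=\alpha_0\alpha_1/\Theta_v$. In terms of $u$,
$$\varphi=\frac{C\,\psi(u)}{\sqrt{\alpha_0\alpha_1\delta_0\delta_1}},\qquad\psi(u)=\sqrt{u(u+1)}-\sqrt{(u+t_0)(u+t_1)},$$
where
$$t_0=\frac{g_0\alpha_0\delta_0}{C}\ge0,\qquad t_1=\frac{(g_1+\bar y-1)\alpha_1\delta_1}{C}\ge0 .$$
If $\psi(u)>0$, then $u>0$ and $\max_it_i<1$. The function $\Phi(x)=(x^{1/2}+x^{-1/2})/2$ increases on $[1,\infty)$, so at such points
$$\psi'(u)=\Phi\Big(\frac{u+1}u\Big)-\Phi\Big(\frac{u+\max_it_i}{u+\min_it_i}\Big)>0 .$$
Once $\varphi$ is positive, it therefore keeps increasing. Hence $\varphi\le\sqrt{\bar y}$ on $[0,1]$ if and only if $\varphi(1)\le\sqrt{\bar y}$. This is the second condition in (3.8).

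Finally, $\psi(u)\le\sqrt{u(u+1)}-u\le\sqrt{u/(u+1)}$. Since $\alpha_i\ge C$,
$$\varphi(v)\le\frac{Cv}{\alpha_0\alpha_1}\le\frac1C .$$
For $C\ge\sqrt2$, this is at most $1/\sqrt2\le\sqrt{\bar y}$. ∎
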